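# Testing Monotonicity over Permutations, Hyperplane Arrangements and Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that monotonicity over the regions of any arrangement of $m$ oriented hyperplanes can be tested with $O(\frac m\epsilon\log\frac{2m}\epsilon)$ queries, when the range is totally ordered and distance is measured under any given log-concave density. For the weak order on permutations of $n$ elements, under the uniform distribution, $O(n^2/\epsilon)$ queries suffice. The proofs rest on a geometric counterpart of the Lehman–Ron theorem.

We also give polynomial-query testers under an *unknown* log-concave distribution, assuming access to its real-valued samples. One tests functions of the signs of the coordinates. The other tests Boolean functions on $\mathbb R^n$, and requires the distribution to have a density.

## 1 Introduction

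A function $f$ on a partially ordered set is *monotone* if $f(x)\le f(y)$ whenever $x\preceq y$. The simplest way to test this property is to compare the values at the two ends of a random edge. For which domains and distributions does this work?

Goldreich, Goldwasser and Ron [12] considered the Boolean lattice with the uniform distribution. They showed that a function far from monotone has a large matching of violated pairs. They then conjectured that matched sets in two levels can be joined by disjoint paths, possibly after changing the matching. Lehman and Ron [15] proved the conjecture (see also [7]). An example of Kleitman, given in [12], shows that the change of matching is necessary.

Much more is now known about product domains. On $\{0,1\}^n$, $O(n/\epsilon)$ queries suffice for Boolean functions [11] and for every totally ordered range [6], and $\widetilde O(\sqrt n/\epsilon^2)$ queries suffice for Boolean functions [14]. There are similar results for grids and for $\mathbb R^n$ under product distributions [5, 1].

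Without product structure the known bounds are much weaker. A general poset with $N$ elements can be tested with $O(\sqrt{N/\epsilon})$ queries, and non-adaptive testers may need $N^{\Omega(1/\log\log N)}$ queries [10]. Under an arbitrary unknown distribution on $\{0,1\}^n$, exponentially many queries are needed [13].

We return to the routing approach of [12], and show that convexity can take the place of product structure. A collection of $m$ oriented hyperplanes cuts $\mathbb R^d$ into regions, each with a sign pattern in $\{0,1\}^m$. Ordering the patterns coordinatewise gives a *poset of regions* (cf. [8]). Coordinate hyperplanes give the Boolean lattice. The hyperplanes $x_i=x_j$ give the weak (Bruhat) order on permutations. Our results are as follows, and all the testers are non-adaptive and have one-sided error.

1. **Arrangements (Theorem 2).** For every arrangement of $m$ hyperplanes, every given log-concave density and every totally ordered range, an edge test needs $O(\frac m\epsilon\log\frac{2m}\epsilon)$ queries. The bound does not depend on $d$ or on the angles between the hyperplanes. For constant $\epsilon$ it is optimal in this generality, up to the logarithm.

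2. **Permutations (Theorem 3).** For the weak order with the uniform distribution and a totally ordered range, $O(n^2/\epsilon)$ queries suffice. The same holds for every order-convex subset, such as the set of linear extensions of a partial order.

3. **Correlated bits (Theorem 4).** The bound of Item 1 holds on $\{0,1\}^m$ when the input bits are the signs of an unknown log-concave vector with no constant coordinate, for example a Gaussian with arbitrary correlations. The tester receives polynomially many samples of the real vector.

4. **Real inputs (Theorem 5).** Boolean functions on $\mathbb R^n$ can be tested with $O(n^{3.5}\epsilon^{-2}\log\frac2\epsilon)$ queries and samples under an unknown log-concave density. Non-adaptive one-sided testers need $\Omega(n)$ queries, even for one known Gaussian (Proposition 1). In contrast, $n^{1/2+o(1)}$ queries suffice for product measures and constant $\epsilon$ [1].

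We know of no earlier published tester with polynomially many queries for the weak order, or for general Gaussian distributions on $\mathbb R^n$.

The main step is a routing theorem (Theorem 1). We spread each matched element over its region and move the mass along straight lines. Among the matchings that respect the order, we take one of least total squared length. If two particles met, they could exchange destinations without violating the order, and this would lower the cost. Hence the mass traveling between different pairs of regions never overlaps. For a single pair of regions the order imposes no constraint, and McCann's displacement convexity [17] bounds the density. In this way the freedom to change the matching controls the congestion.

Several ingredients come from earlier work. The use of a maximum-weight matching to handle general ranges is due to Chakrabarty and Seshadhri [6], and was developed for general posets by Black, Kalemaj and Raskhodnikova [2]. Ferreira Pinto [9] used directed optimal transport to prove a Poincaré inequality on the solid cube. Transport constrained by a causal order is standard in Lorentzian geometry [18].

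## 2 Preliminaries

Let $\mu$ be a measure on a poset, and let $f$ map the poset to a totally ordered set. We denote by $\mathrm{dist}_\mu(f)$ the infimum of $\mu\{f\ne g\}$ over monotone functions $g$. On $\mathbb R^n$ all functions are assumed to be Borel. A pair $x\preceq y$ is *violated* if $f(x)>f(y)$.

A monotone function on a nonempty finite subset $U$ extends to the whole poset. Give $x$ the largest value taken by an element $u\preceq x$ of $U$, or the smallest value taken on $U$ if there is no such element.

**Definition 1** *A* tester *is given $\epsilon\in(0,1)$ and oracle access to $f$. It must always accept if $f$ is monotone, and must reject with probability at least $2/3$ if $\mathrm{dist}_\mu(f)>\epsilon$. It is* non-adaptive *if its queries do not depend on the answers to earlier queries.*

A random vector is *log-concave* if it has a log-concave density on some affine subspace. Affine images and independent sums of such vectors are log-concave, and so are marginals of log-concave functions [19]. We use two further facts.

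**Fact 1** ([16, Section 5]) *A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ everywhere. For every log-concave vector $Z$ and every $t\ge1$,*
$$\Pr\left[|Z|>t\,(\mathbb E|Z|^2)^{1/2}\right]\le\exp(1-t).$$

Write $\pi_t(x,y)\stackrel{\rm def}{=}(1-t)x+ty$. For a measure $\gamma$ on pairs of points, $\pi_t\gamma$ denotes its image under $\pi_t$.

**Fact 2** (McCann [17]; see also [20, Chapters 4 and 5]) *Let $\rho_0,\rho_1$ be densities on $\mathbb R^d$ with equal finite mass and finite second moments. Let $\gamma$ minimize $\int|x-y|^2\,d\gamma$ among their couplings. For $0<t<1$, the measure $\pi_t\gamma$ has a density $\rho_t$, and for $\gamma$-almost every $(x,y)$,*
$$\rho_t(\pi_t(x,y))\le\rho_0(x)^{1-t}\rho_1(y)^t .$$

**The setting.** Let $\Omega\subseteq\mathbb R^d$ be open and convex, and let $p:\Omega\to(0,\infty)$ be integrable and log-concave. Then $p$ is continuous on $\Omega$ and has finite second moments. Let $\mu$ be the measure with density $p$. Let $\ell_1,\dots,\ell_m$ be nonconstant affine functions whose zero sets $H_1,\dots,H_m$ are distinct.

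The *pattern* of a point $x\in\Omega\setminus\bigcup_i H_i$ is the string whose $i$th bit is 1 if and only if $\ell_i(x)>0$. Let $P\subseteq\{0,1\}^m$ be the poset of patterns that occur. We identify a pattern with its *region*, which is open and convex. Thus $\mu$ is also a measure on $P$. For points, $x\preceq y$ means that their patterns are so ordered.

Let $G$ be the directed graph on $P$ that has an edge $e=(a,b)$ *in direction $i$* when $b$ is obtained from $a$ by raising the $i$th bit. The *wall* $W_e$ consists of the points of $\Omega\cap H_i$ at which every other $\ell_j$ has the strict sign prescribed by $a$. Using surface measure on $H_i$, define
$$\mathrm{area}(e)\stackrel{\rm def}{=}\frac1{|\nabla\ell_i|}\int_{W_e}p .$$
For a function $f$ on $P$, let $A_i(f)$ be the total area of the violated edges in direction $i$.

## 3 The Reduction

Let $\alpha,\beta$ be nonnegative weights on a finite poset. An *upward matching* of $\alpha$ to $\beta$ is a nonnegative function $M$ on the pairs $a\preceq b$ whose marginals are $\alpha$ and $\beta$. Our paths will not respect a given matching. We therefore need weights for which *every* upward matching consists of violated pairs. The following lemma is a fractional form of the idea from [6, 2].

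**Lemma 1** *Let $f$ map a finite poset with measure $\mu$ to a totally ordered set. There are weights $\alpha,\beta\le\mu$, of common total mass at least $\mathrm{dist}_\mu(f)/2$, such that an upward matching of $\alpha$ to $\beta$ exists, and every such matching is supported on violated pairs.*

**Proof:** Replacing values by their ranks, assume that $f$ is integer-valued. Among the nonnegative functions $M$ on pairs $a\preceq b$ whose two marginals are at most $\mu$, choose one that maximizes
$$\sum_{a\preceq b}M(a,b)\left(f(a)-f(b)-\tfrac12\right).$$
Let $\alpha,\beta$ be its marginals. The coefficient of a pair is positive if the pair is violated and negative otherwise. So every maximizer is supported on violated pairs. The objective depends only on the marginals, and hence every upward matching of $\alpha$ to $\beta$ is a maximizer.

Call $a$ *full* if $\alpha(a)=\mu(a)$ or $\beta(a)=\mu(a)$. Every violated pair contains a full element, since otherwise its weight could be increased. Thus $f$ is monotone on the remaining elements, and this restriction extends to a monotone function. It follows that $\mathrm{dist}_\mu(f)$ is at most the measure of the full elements, which is at most twice the mass of $M$. ■

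The next theorem plays the role of the conjecture in [12]. It is proved in Section 4.

**Theorem 1** *In the setting of Section 2, let $\alpha,\beta\le\mu$ be weights on $P$ that have an upward matching. Then there is a measure $\gamma$ on $\Omega\times\Omega$ with the following properties.*

1. *Both marginals of $\gamma$ are at most $\mu$, and $(a,b)\mapsto\gamma(a\times b)$ is an upward matching of $\alpha$ to $\beta$.*
2. *For $\gamma$-almost every $(x,y)$, the regions visited by the segment from $x$ to $y$ form a directed path in $G$.*
3. *If $e$ is an edge in direction $i$, and $X_e$ is the set of pairs whose segment crosses $W_e$, then*
$$\int_{X_e}\frac{d\gamma(x,y)}{\ell_i(y)-\ell_i(x)}\le\mathrm{area}(e).$$

**Lemma 2** *Let $B\subseteq\Omega$ be a Borel set and let $K_1,\dots,K_m>0$. Suppose that $\ell_i(y)-\ell_i(x)\le K_i$ for every $i$ and all points $x\preceq y$ outside $B$. Then every $f$ from $P$ to a totally ordered set satisfies*
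$$\frac{\mathrm{dist}_\mu(f)}2\le2\mu(B)+\sum_{i=1}^mK_iA_i(f).$$

**Proof:** Apply Theorem 1 to the weights given by Lemma 1. Almost every pair $(x,y)$ is violated, so its path contains a violated edge. The pairs with an end in $B$ have mass at most $2\mu(B)$. By Item 3, the other pairs send mass at most $K_i\cdot\mathrm{area}(e)$ through any edge $e$ in direction $i$. ■

For example, take $\Omega=(-1,1)^n$, the uniform distribution and the coordinate hyperplanes. Every edge has area $2^{-n}$, and we may use $B=\emptyset$ and $K_i=2$. This recovers the $O(n/\epsilon)$ bound of [11, 6].

Suppose now that $\mu$ is a probability measure, and let $\sigma_i$ be the standard deviation of $\ell_i$ under $\mu$. Give each edge $e$ in direction $i$ the *weight* $\sigma_i\cdot\mathrm{area}(e)$. The following algorithm depends on $\mu$ and on the arrangement, and we count only its queries.

**Algorithm 1:** If $G$ has no edges then accept. Otherwise let $K=1+\ln(8m/\epsilon)$, and repeat $\lceil16mK/\epsilon\rceil$ times:

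1. Select an edge of $G$ with probability proportional to its weight.
2. Query $f$ at both ends, and reject if the edge is violated.

Accept if no violation was found.

**Theorem 2** *In the setting of Section 2, let $\mu$ be a probability measure and let $f$ map $P$ to a totally ordered set. If $\delta=\mathrm{dist}_\mu(f)>0$, then*
$$\sum_{i=1}^m\sigma_iA_i(f)\ \ge\ \frac{\delta}{8\,(1+\ln(8m/\delta))}.\tag{1}$$
*Consequently, Algorithm 1 is a non-adaptive tester that makes $O(\frac m\epsilon\log\frac{2m}\epsilon)$ queries.*

**Proof:** Let $t=1+\ln(8m/\delta)$. Let $B$ be the set of points at which some $\ell_i$ differs from its mean by more than $t\sigma_i$. By Fact 1, $\mu(B)\le m\exp(1-t)=\delta/8$. Lemma 2, with $K_i=2t\sigma_i$, gives Eq. (1).

The walls in direction $i$ are disjoint subsets of $H_i$. Their total area is therefore at most the density of $\ell_i$ at zero, which is at most $1/\sigma_i$. So the total weight of all edges is at most $m$.

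The right side of Eq. (1) increases with $\delta$. Hence, if $\delta>\epsilon$, each iteration rejects with probability at least $\epsilon/(8mK)$. The algorithm then accepts with probability at most $\exp(-2)<1/3$. ■

## 4 Routing along Straight Lines

We prove Theorem 1 in two steps. We first bound the density of the moving mass at every moment, and then deduce a bound on the mass that crosses a wall.

**Lemma 3** *Under the hypothesis of Theorem 1, there is a measure $\gamma$ that satisfies Item 1 and has $\pi_t\gamma\le\mu$ for every $t\in[0,1]$.*

**Proof:** Let $\mu_a$ be $\mu$ conditioned on the region $a$. Define
$$\tilde\alpha=\sum_a\alpha(a)\mu_a,\qquad\tilde\beta=\sum_b\beta(b)\mu_b,\qquad Q=\bigcup_{a\preceq b}a\times b .$$
Both measures are at most $\mu$. Call a coupling of $\tilde\alpha$ and $\tilde\beta$ *legal* if it is concentrated on $Q$. If $M$ is an upward matching of $\alpha$ to $\beta$, then $\sum M(a,b)\,\mu_a\otimes\mu_b$ is legal. Every legal coupling satisfies Item 1.

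The boundary of a region has Lebesgue measure zero. So a coupling is legal if and only if it is concentrated on the closure of $Q$. The legal couplings thus form a closed subset of the weakly compact set of all couplings. The cost $\int|x-y|^2d\gamma$ is finite and lower semicontinuous on this set. Let $\gamma$ be a legal coupling of minimum cost.

Let $\Gamma$ be the intersection of the support of $\gamma$ with $Q$, and let $\gamma_{ab}$ be the restriction of $\gamma$ to $a\times b$. Fix $0<t<1$. The lemma follows from three claims.

**Claim 1:** *If $(x,y),(x',y')\in\Gamma$, with $x\preceq y'$ and $x'\preceq y$, then $\langle x-x',y-y'\rangle\ge0$.*

**Claim 2:** *The map $\pi_t$ is one-to-one on $\Gamma$.*

**Claim 3:** *$\pi_t\gamma_{ab}\le\mu$ for all $a\preceq b$.*

**Proof of Claim 1:** Exchanging the two destinations changes the cost by
$$|x-y'|^2+|x'-y|^2-|x-y|^2-|x'-y'|^2=2\langle x-x',y-y'\rangle .$$
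Suppose that this is negative. Choose neighborhoods of the two pairs on which it remains negative, and on which each of the four points stays in its region. Both neighborhoods have positive $\gamma$-measure. They therefore carry measures $\kappa,\kappa'\le\gamma/2$ of equal positive mass.

Remove $\kappa+\kappa'$ from $\gamma$, pair its two parts independently, exchange destinations, and put the resulting mass back. The marginals do not change, the coupling remains legal, and the cost decreases. This contradicts the choice of $\gamma$. □

**Proof of Claim 2:** Suppose that $\pi_t(x,y)=\pi_t(x',y')=z$. If $\ell_i(x)>0$, then $\ell_i(y)>0$, and so $\ell_i(z)>0$. If $\ell_i(y')<0$, then $\ell_i(x')<0$, and so $\ell_i(z)<0$. These cannot both happen, and hence $x\preceq y'$. By symmetry $x'\preceq y$. Claim 1 now gives
$$0=|(1-t)(x-x')+t(y-y')|^2\ \ge\ (1-t)^2|x-x'|^2+t^2|y-y'|^2 .$$
So the two pairs are equal. □

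**Proof of Claim 3:** Assume that $\gamma_{ab}\ne0$. Its marginals have densities $\rho_0,\rho_1\le p$. Every coupling of these marginals is concentrated on $a\times b$, and can replace $\gamma_{ab}$ without affecting legality. Hence $\gamma_{ab}$ has minimum cost among *all* couplings of its marginals. By Fact 2 and log-concavity, the density $\rho_t$ of $\pi_t\gamma_{ab}$ satisfies
$$\rho_t(\pi_t(x,y))\le p(x)^{1-t}p(y)^t\le p(\pi_t(x,y))$$
for $\gamma_{ab}$-almost every pair. Thus $\rho_t$ integrates to zero over the set $\{\rho_t>p\}$, and this set has Lebesgue measure zero. □

The measure $\pi_t\gamma_{ab}$ is concentrated on $\pi_t(\Gamma\cap(a\times b))$. These sets are Borel, being countable unions of compact sets, and by Claim 2 they are pairwise disjoint. So Claim 3 implies that $\pi_t\gamma=\sum_{a\preceq b}\pi_t\gamma_{ab}\le\mu$. The cases $t=0$ and $t=1$ are part of Item 1. ■

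**Proof of Theorem 1:** Take $\gamma$ from Lemma 3. For a Borel set $B$, let $T_B(x,y)$ be the length of $\{t\in[0,1]:\pi_t(x,y)\in B\}$. By Fubini's theorem,
$$\int T_B\,d\gamma=\int_0^1(\pi_t\gamma)(B)\,dt\le\mu(B).\tag{2}$$

We begin with Item 2. Let $C$ be a compact subset of $\Omega\cap H_i\cap H_j$, where $i\ne j$, and let $B_\eta$ be its $\eta$-neighborhood. Since $C$ lies in a flat of codimension two and $p$ is bounded near $C$, we have $\mu(B_\eta)=O(\eta^2)$. If $(x,y)\in Q$ and its segment meets $C$, then $x\neq y$ and $T_{B_\eta}(x,y)\ge\eta/|y-x|$ for all small $\eta$. Divide Eq. (2) by $\eta$ and let $\eta\to0$. By Fatou's lemma, such pairs have $\gamma$-measure zero.

Countably many such sets $C$ cover all the intersections. So almost every segment crosses the hyperplanes one at a time. Since $x\preceq y$, each crossing goes from the negative side to the positive side. Item 2 follows.

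For Item 3, let $U$ be a relatively open subset of $W_e$ whose closure is a compact subset of $W_e$. This time define
$$B_\eta=\left\{z+s\,\frac{\nabla\ell_i}{|\nabla\ell_i|^2}\ :\ z\in U,\ |s|<\eta\right\}.$$
The value of $\ell_i$ at the displayed point is $s$. By continuity of $p$,
$$\lim_{\eta\to0}\frac{\mu(B_\eta)}{2\eta}=\frac1{|\nabla\ell_i|}\int_Up\ \le\ \mathrm{area}(e).$$
If $(x,y)\in Q$ and its segment crosses $U$, then $T_{B_\eta}(x,y)=2\eta/(\ell_i(y)-\ell_i(x))$ for all small $\eta$. Eq. (2) and Fatou's lemma give the required bound for the pairs that cross $U$. Letting $U$ increase to $W_e$ completes the proof. ■

## 5 Permutations

An *inversion* of a permutation $w$ of $[n]$ is a pair $i<j$ with $w(i)>w(j)$. The *weak order* compares permutations by inclusion of their sets of inversions. Its edges exchange two consecutive values and add one inversion.

A set $D$ of permutations is *order-convex* if $u\preceq w\preceq v$ and $u,v\in D$ imply $w\in D$. Any family of constraints of the form $w(i)<w(j)$ defines such a set, so the linear extensions of a partial order are an example. In particular, the permutations that increase on $\{1,\dots,k\}$ and on $\{k+1,\dots,n\}$ give the lattice of Young diagrams in a $k\times(n-k)$ box.

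The *edge test on $D$* selects $w\in D$ and $k\in[n-1]$ uniformly, and obtains $w'$ by exchanging the values $k$ and $k+1$. It rejects if $w'\in D$ and the edge between $w$ and $w'$ is violated.

**Theorem 3** *Let $n\ge2$.*

1. *Let $R,S$ be sets of permutations, and let $\psi:R\to S$ be a bijection with $w\preceq\psi(w)$ for all $w\in R$. Then there are $|R|$ directed paths, one starting at each element of $R$ and one ending at each element of $S$, that together use no edge more than $2n$ times.*
2. *Let $D$ be nonempty and order-convex, and let $f$ map $D$ to a totally ordered set. If $f$ has distance $\delta$ from monotonicity under the uniform distribution on $D$, then the edge test rejects with probability at least $\delta/(2n(n-1))$. Hence $O(n^2/\epsilon)$ repetitions give a non-adaptive tester.*

**Proof:** Take $\Omega=(0,1)^n$, $p=1$, and the functions $\ell_{ij}(x)=x_i-x_j$ for $i<j$. The poset of regions is the weak order, and each region has measure $1/n!$.

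Deleting coordinate $j$ maps a wall in $\{x_i=x_j\}$ onto a simplex of volume $1/(n-1)!$. This map divides surface measure by $\sqrt2=|\nabla\ell_{ij}|$, so every edge has area $1/(n-1)!$. Also $\ell_{ij}(y)-\ell_{ij}(x)\le2$ throughout $\Omega$. The measure $\gamma$ of Theorem 1 therefore sends mass at most $2n/n!$ through each edge.

For Item 1, let $\alpha$ and $\beta$ give weight $1/n!$ to the elements of $R$ and $S$, respectively. Multiplying $\gamma$ by $n!$ gives a flow with unit supplies on $R$, unit demands on $S$, and at most $2n$ on each edge. Since these numbers are integers, there is an integral flow with the same properties. It decomposes into the required paths.

For Item 2, apply Lemma 1 to $D$, with weight $1/n!$ on each element, and then apply Theorem 1. The routed mass is at least $\delta|D|/(2\cdot n!)$. Almost every path joins a violated pair, and it stays in $D$ by order-convexity. So $D$ contains at least $\delta|D|/(4n)$ violated edges. The test selects each of them with probability $2/((n-1)|D|)$. ■

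Theorem 2 also applies to the weak order of every finite reflection group, with $m$ the number of reflections. Indeed, the standard Gaussian gives equal measure to all chambers.

## 6 Unknown Distributions

### 6.1 Correlated bits

Let $h$ be a log-concave vector in $\mathbb R^m$, none of whose coordinates is constant. Its covariance matrix may be singular. Let $\mathrm{sgn}(h)\in\{0,1\}^m$ indicate its positive coordinates. The next algorithm receives independent samples of $h$, and may query $f$ anywhere in $\{0,1\}^m$.

**Algorithm 2:** Let $\eta=\epsilon/(12m)$, $K=1+\ln(16m/\epsilon)$ and $N=\lceil216mK/(\eta\epsilon)\rceil$.

1. Draw $O(\log2m)$ pairs of samples $h,h'$, and let $s_i$ be the median of the values $|h_i-h'_i|$.
2. Repeat $N$ times:
   - Draw a sample $h$, a uniform $u\in\prod_j(-\eta s_j,\eta s_j)$ and a uniform $i\in[m]$.
   - If $|h_i|<\eta s_i$, query both ends of the edge in direction $i$ at $\mathrm{sgn}(h+u)$, and reject if it is violated.

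Stop and accept if more than $60\eta N$ edges would have to be queried. Also accept if no violation was found.

**Theorem 4** *For every $h$ as above and every totally ordered range, Algorithm 2 is a non-adaptive tester under the distribution of $\mathrm{sgn}(h)$. It makes $O(\frac m\epsilon\log\frac{2m}\epsilon)$ queries and uses $O(\frac{m^2}{\epsilon^2}\log\frac{2m}\epsilon)$ samples of $h$.*

**Proof:** The complexity bounds and the acceptance of monotone functions are immediate. Suppose that $f$ has distance greater than $\epsilon$, and let $\sigma_i$ be the standard deviation of $h_i$.

By Fact 1, $|h_i-h_i'|<\sigma_i/8$ with probability at most $1/4$. By Chebyshev's inequality, $|h_i-h'_i|>3\sigma_i$ with probability at most $2/9$. So, with probability at least $9/10$, Step 1 gives $\sigma_i/8\le s_i\le3\sigma_i$ for all $i$. Fix such values. Fact 1 then gives
$$\Pr[\,|h_i|\le\eta s_i\,]\le6\eta.\tag{3}$$

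The vector $h+u$ has a log-concave density $p$. Let $\Omega$ be the interior of its support, set $p=0$ outside $\Omega$, and consider the coordinate hyperplanes. By Eq. (3), $\mathrm{sgn}(h+u)\ne\mathrm{sgn}(h)$ with probability at most $\epsilon/2$. Since monotone functions on $P$ extend to the cube, the restriction of $f$ to $P$ has distance at least $\epsilon/2$. The standard deviation of $h_i+u_i$ is at most $9s_i$. Hence Eq. (1) gives
$$\sum_is_iA_i(f)\ge\frac\epsilon{144K}.$$

Next we relate areas to the choices of the algorithm. Fix an edge $e$ in direction $i$, and let $b$ be its pattern on the other coordinates. Let $\varphi(r)$ be the integral of $p$ over the points with $i$th coordinate $r$ and pattern $b$ elsewhere. Then $\varphi(0)=\mathrm{area}(e)$. Since $u_i$ is independent of everything else, for almost every $r$ we have
$$\varphi(r)=\frac1{2\eta s_i}\Pr\big[\,|h_i-r|<\eta s_i\text{ and }\mathrm{sgn}(h+u)\text{ equals }b\text{ off }i\,\big].$$
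The right side is continuous in $r$, because $h_i$ has a density. The left side is lower semicontinuous, by Fatou's lemma. So at $r=0$ the left side is at most the right side.

Thus an iteration that selects $i$ examines $e$ with probability at least $2\eta s_i\cdot\mathrm{area}(e)$. Each iteration therefore rejects with probability at least
$$\frac{2\eta}m\sum_is_iA_i(f)\ge\frac{\eta\epsilon}{72mK}\ge\frac3N .$$
By Eq. (3) and Markov's inequality, the limit on queried edges is exceeded with probability at most $1/10$. The total probability of acceptance is at most $1/10+1/10+\exp(-3)<1/3$. ■

### 6.2 Real inputs

We now order $\mathbb R^n$ coordinatewise, and let $\mu$ be a probability measure with a log-concave density. For a positive definite matrix $\Sigma$, write $\|v\|_\Sigma=(v^{\mathsf T}\Sigma^{-1}v)^{1/2}$. We need to know that small translations change $\mu$ only slightly. Estimates of this kind are well known, and we include a proof.

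**Lemma 4** *If $\mu$ has covariance $\Sigma$, then the total variation distance between $\mu$ and its translate by $v$ is at most $8n\|v\|_\Sigma$.*

**Proof:** We may center $\mu$, convolve it with a small Gaussian, and pass to the limit at the end. So assume that its density is $\exp(-V)$, with $V$ smooth and convex on $\mathbb R^n$. Let $X\sim\mu$. Integration by parts gives $\mathbb E\langle\nabla V(X),X-y\rangle=n$ for every $y$. By convexity, $\mathbb EV(X)-\inf V\le n$.

Let $J(x)=\langle\nabla V(x),x\rangle-V(x)+V(0)$. Convexity gives $J\ge0$, and Jensen's inequality gives $\mathbb EJ(X)\le n$. For all $x$ and $y$, convexity also gives
$$\max\{\langle\nabla V(x),y\rangle,0\}\le J(x)+V(y)-\inf V .$$

By Fact 1, a centered log-concave variable with standard deviation $\sigma$ has expected absolute value at least $\sigma/4$. Its positive part thus has expectation at least $\sigma/8$. Averaging the last display over $y\sim\mu$ and then over $x\sim\mu$, we get
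$$\mathbb E\,\big(\nabla V(X)^{\mathsf T}\Sigma\,\nabla V(X)\big)^{1/2}\le16n .$$
The variation distance is at most $\frac12\mathbb E|\langle\nabla V(X),v\rangle|$, and the Cauchy–Schwarz inequality completes the proof. ■

The algorithm uses a grid. Its spacing in coordinate $i$ is adapted to how far that coordinate can increase while no other coordinate decreases. This may be much less than the standard deviation of the coordinate. Let $\mathbf e_i$ denote the $i$th unit vector.

**Algorithm 3:** Let $r=\sqrt n\,(1+\ln(16/\epsilon))$ and $\Lambda=400n^2r/\epsilon$.

1. Using $O(n^2)$ pairs of samples, let $\hat\Sigma$ be the average of $(h-h')(h-h')^{\mathsf T}/2$. Accept if $\hat\Sigma$ is singular.
2. For each $i$, let $v^{(i)}$ maximize $v_i$ subject to $v\ge0$ and $\|v\|_{\hat\Sigma}\le1$. Let $c=\frac\epsilon{100n^2}\sum_iv^{(i)}$. All coordinates of $c$ are positive.
3. Repeat $\lceil30\Lambda n/\epsilon\rceil$ times:
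   - Draw a sample $h$, a uniform $u\in\prod_j[0,c_j)$ and a uniform $i\in[n]$.
   - Let $z=h-u$, and let $z'$ be $z$ with its $i$th coordinate replaced by $h_i$.
   - Reject if one of the pairs $(z,h)$, $(h,z+c)$ and $(z'-c_i\mathbf e_i,z')$ is violated.

Accept if no violation was found.

**Theorem 5** *For every log-concave probability density on $\mathbb R^n$, Algorithm 3 is a non-adaptive tester for Borel functions $f:\mathbb R^n\to\{0,1\}$. It uses $O(n^{3.5}\epsilon^{-2}\log\frac2\epsilon)$ queries and samples, and no other information about the density.*

**Proof:** All the examined pairs are ordered, so monotone functions are accepted. Suppose that $\mathrm{dist}_\mu(f)>\epsilon$.

In coordinates where $\Sigma=I$, Fact 1 gives $\mathbb E|h-h'|^4=O(n^2)$. With $k$ pairs in Step 1, the expected squared Frobenius norm of $\hat\Sigma-I$ is therefore $O(n^2/k)$. Thus $\Sigma/2\le\hat\Sigma\le2\Sigma$, as quadratic forms, with probability at least $9/10$. Fix such a $\hat\Sigma$. The vector $c$ has two properties.

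- We have $\|c\|_{\hat\Sigma}\le\epsilon/(100n)$. By Lemma 4, translation by $c$ changes the probability of any event by at most $\epsilon/8$.
- Every vector $\Delta\ge0$ satisfies $\Delta_i\le\|\Delta\|_{\hat\Sigma}\,v^{(i)}_i\le\|\Delta\|_{\hat\Sigma}\cdot100n^2c_i/\epsilon$.

Let $\Omega$ be the set of interior points $x$ of the support with $\|x-\mathbb Eh\|_\Sigma<r$. By Fact 1, $\mu(\Omega)\ge1-\epsilon/16$. For an offset $o\in\prod_j[0,c_j)$, consider the grid $o+\prod_jc_j\mathbb Z$. Let $\lfloor x\rfloor$ be the lower corner of the cell containing $x$.

The finitely many grid hyperplanes that meet $\Omega$ form an arrangement, where we take each defining function to be a coordinate minus a constant. Since $\Omega$ is convex, the regions are ordered exactly as the lower corners of their cells. Let $f_o$ assign to each region the value of $f$ at this corner. Let $\delta_o$ be the distance of $f_o$ under the restriction of $\mu$ to $\Omega$. Let $E_i(o)$ be the total area of its violated walls that are perpendicular to $\mathbf e_i$. Finally, let $q(o)$ be the probability that $f(\lfloor h\rfloor)\le f(h)\le f(\lfloor h\rfloor+c)$ fails.

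**Claim 1:** $q(o)+2\delta_o\ge\epsilon/2$.

**Claim 2:** $\delta_o\le2\Lambda\sum_ic_iE_i(o)$.

**Proof of Claim 1:** Take a monotone function closest to $f_o$, and extend it to a monotone function $g$ on the whole grid. Note that $\lfloor h\rfloor+c=\lfloor h+c\rfloor$. We have the following bounds.

- $f$ and $g$ differ at $\lfloor h\rfloor$ with probability at most $\delta_o+\epsilon/16$.
- They differ at $\lfloor h\rfloor+c$ with probability at most $\delta_o+\epsilon/16+\epsilon/8$.
- Since $g$ is Boolean and monotone, the probability that its values at these two corners differ equals $\mathbb Eg(\lfloor h+c\rfloor)-\mathbb Eg(\lfloor h\rfloor)$. This is at most $\epsilon/8$.

Outside these three events and the event that defines $q(o)$, we have $f(h)=g(\lfloor h\rfloor)$. The function $x\mapsto g(\lfloor x\rfloor)$ is monotone. Hence $\epsilon<q(o)+2\delta_o+3\epsilon/8$. □

**Proof of Claim 2:** Let $x,y\in\Omega$ satisfy $\lfloor x\rfloor\le\lfloor y\rfloor$. Then $\Delta=y-x+c$ is nonnegative, and $\|\Delta\|_{\hat\Sigma}\le2\sqrt2\,r+1\le4r$. By the second property of $c$, we get $y_i-x_i\le\Lambda c_i$. Apply Lemma 2 with $B=\emptyset$. □

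Combining the claims, for every offset,
$$\epsilon/2\le q(o)+4\Lambda\sum_ic_iE_i(o).\tag{4}$$

Let $\rho$ be the rejection probability of one iteration, and choose $o$ uniformly. For fixed $h$, the vector $h-\lfloor h\rfloor$ is distributed as $u$. Hence $\mathbb E\,q(o)\le\rho$.

As $o_i$ ranges over $[0,c_i)$, the grid hyperplanes perpendicular to $\mathbf e_i$ sweep through $\Omega$ exactly once. When one of them passes through $h$, the two adjacent cells have lower corners $z'-c_i\mathbf e_i$ and $z'$. Here $z'_i=h_i$, and $z'_j=\lfloor h\rfloor_j$ for $j\ne i$. By Fubini's theorem, $\mathbb E[c_iE_i(o)]$ is at most the probability that the third pair is violated, given that $i$ was selected. Thus $\sum_i\mathbb E[c_iE_i(o)]\le n\rho$.

Averaging Eq. (4) gives $\rho\ge\epsilon/(10\Lambda n)$. The algorithm therefore accepts with probability at most $1/10+\exp(-3)<1/3$. ■

## 7 Observations Concerning the Bounds

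For a small constant $\epsilon$, testing real-valued functions on $\{0,1\}^m$ under the uniform distribution requires $\Omega(m)$ queries, even with adaptivity and two-sided error [3]. So the dependence of the query bounds in Theorems 2 and 4 on $m$ is optimal up to the logarithm.

The congestion and the rejection probability in Theorem 3 are optimal up to constant factors. To see this, let $f(w)=1$ if $w(1)<w(2)$, and $f(w)=0$ otherwise. Exactly $(n-1)!$ edges are violated. Fixing the relative order of $w(2),\dots,w(n)$ leaves a chain of $n$ permutations. If $w(2)$ has rank $k$ in that relative order, then $f$ equals 1 on the first $k$ elements of the chain and 0 on the rest. We obtain
$$(n-2)!\sum_{k=1}^{n-1}\min(k,n-k)\ \ge\ \frac{n+1}4\,(n-1)!$$
disjoint violated pairs. Any routing of their lower ends to their upper ends uses some edge at least $(n+1)/4$ times. Moreover, $f$ has distance at least $1/4$, while the edge test rejects it with probability only $2/(n(n-1))$.

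We next show that correlations make testing on $\mathbb R^n$ harder than it is for product measures. The counting argument is modeled on lower bounds for the cube [10, 4].

**Proposition 1** *There is a constant $\epsilon_0>0$ such that for every $n\ge2$ there is a Gaussian measure on $\mathbb R^n$ under which every non-adaptive one-sided tester for Boolean functions, with parameter $\epsilon_0$, makes at least $n/3$ queries.*

**Proof:** Write $s(x)=\sum_jx_j$, and take the density proportional to $\exp(-(|x|^2+s(x)^2)/2)$. Choose $i\in[n]$ and $\theta\in[0,1]$ uniformly. Let $f(x)=1$ when $s(x)>1$, and $f(x)=0$ when $s(x)<-1$. In the remaining slab, let $f(x)=1$ if and only if $x_i<\theta$.

The centered variables $x_i$ and $s(x)$ have variance $n/(n+1)$ and correlation $1/n$. So the set
$$U=\{x:\ \theta-1\le x_i<\theta,\ -1\le s(x)\le0\}$$
has measure bounded below by a positive absolute constant. For $x\in U$ the pair $(x,x+\mathbf e_i)$ is violated, and the density at $x+\mathbf e_i$ is at least $\exp(-2)$ times the density at $x$. These pairs are disjoint. Hence $\mathrm{dist}_\mu(f)\ge\exp(-2)\,\mu(U)>\epsilon_0$, for a suitable $\epsilon_0$.

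A one-sided tester can reject only if its queries contain a violated pair, and both ends of such a pair lie in the slab. Fix a set of $q$ queries. Join two queries in the slab if they are comparable, and take a spanning forest of this graph. If there is a violated pair, then some edge of the forest has its ends on different sides of $\{x_i=\theta\}$.

Comparable points in the slab have $\ell_1$-distance at most 2. So a given edge is separated with probability at most $2/n$. Since the queries are independent of $i$ and $\theta$, the tester rejects with probability at most $2q/n$. This forces $q\ge n/3$. ■

We have not determined the correct exponent of $n$ in Theorem 5. Our method also needs the measure on the regions to come from a log-concave distribution. It does not settle the cases of the uniform distribution on an arbitrary distributive lattice, on the regions of an arbitrary arrangement, or on the strong Bruhat order.
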